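\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode,float}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\var{\mathsf{Var}}
\def\cov{\mathsf{Cov}}
\def\tr{\mathsf{tr}}
\def\bphi{\boldsymbol{\varphi}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bS{\mathbf{S}}
\def\bB{\mathbf{B}}
\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\bo{\mathbf{o}}
\def\calP{\mathcal{P}}
\def\calX{\mathcal{X}}
\def\calC{\mathcal{C}}
\def\hat{\widehat}
\def\eps{\varepsilon}

\begin{document}

\title{Safe Expert Expansion in Prediction-powered Inference\\ Costs a Constant Number of Labels per Expert}
\author{Claude}
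\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician holds $n$ labelled and $N$ unlabelled i.i.d.\ observations, and prediction models, or experts, are released afterwards, one at a time. The oracle mixture of the first $K$ experts gives the smallest variance among their prediction-powered estimators, but its weights are unknown. We show that this variance can be matched in finite samples, for every $K$, by labelling a constant number of additional units per expert on average. The resulting estimator is exactly unbiased, and its variance is at most that of the oracle, with no inflation factor and no remainder term. The response only needs a finite variance, and the experts may be arbitrary fixed functions. The label cost has optimal order: when $N$ is large, almost one label per expert is needed to come within any fixed factor of the oracle. The main tool is a least squares method for nested spaces revealed one dimension at a time, which is near-optimal at every dimension $d$ after $O(d)$ expected evaluations in total. We give applications to confidence intervals, estimating equations and covariate-dependent mixture weights.
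\end{abstract}

\noindent{\it Keywords:} Semi-supervised Learning, Mixture of Experts, Control Variates, Active Regression.

\section{Introduction}

Prediction-powered inference (PPI; \citealp{ppi,ppipp}) uses a predictor $F$ to combine $n$ labelled pairs $(X,Y)$ with $N$ unlabelled covariates from the same population. To estimate $\theta_\ast=\EE Y$, it adds the average of $F(X)$ over the unlabelled data to the average of $Y-F(X)$ over the labelled data. The result is unbiased and has variance $\var(Y-F)/n+\var(F)/N$.

\citet{gu} extend PPI to a mixture of experts (MOE) $F_\beta=\sum_{k\le K}\beta_kf_k$. Their \emph{oracle} MOE uses the weights that minimize the variance. In the refined form of their Remark~1, it attains
\begin{equation}\label{eq:oracle}
\mathcal V_K:=\inf_{\beta\in\RR^K}\Big\{\frac{\var(Y-F_\beta(X))}{n}+\frac{\var(F_\beta(X))}{N}\Big\}.
\end{equation}
This is no larger than the variance of the sample mean or of PPI with any single expert. It also cannot increase when an expert is added, a property they call \emph{safe expert expansion}.

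These guarantees concern the oracle. With estimated weights the estimator is biased, and the coverage theorem of \citet{gu} for the mean requires bounded variables, a well-conditioned covariance matrix of the experts, and $n\gg K^4\log^2n$. Other analyses of regression adjustment with growing $K$ are asymptotic and impose moment or leverage conditions \citep{zbc,portier}. The loss from estimating the weights is real. With a single Gaussian expert, tuned PPI is worse than the sample mean when the correlation is below about $n^{-1/2}$ \citep{mani}. For general experts, every estimator based on the given data can miss the oracle by a factor of order $N/n$ (Theorem~\ref{thm:lower}).

In practice one can often obtain a few more labels when a new model appears, although the existing labelled set cannot be collected again. We therefore ask: \emph{how many additional labels does it take to match the oracle MOE, when the labelled sample has already been drawn and the experts keep arriving?}

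The answer is $\Theta(K)$. We construct a procedure that, after seeing $K$ experts, has requested at most $C(K+1)$ additional labels in expectation and returns an estimator with
$$
\EE\hat\theta_K=\theta_\ast\qquad{\rm and}\qquad \var(\hat\theta_K)\le \mathcal V_K .
$$
Here $C$ is an absolute constant. The statement holds for all $n$, $N$ and $K$, for every distribution with $\EE Y^2<\infty$, and for every fixed sequence of experts. The procedure never sees an expert in advance.

Several lines of work choose labels to reduce variance. Active inference tunes labelling probabilities to a model's uncertainty \citep{zrnic,skalnes,wu}, and \citet{cowen} and \citet{brawand} allocate a budget among several predictors. Determinantal quadrature \citep{ez} and balanced sampling \citep{cube} draw the whole sample after all auxiliary variables are known. The closest result is that of \citet{dwh}, who show that adding $d$ volume-sampled points to an i.i.d.\ sample makes least squares unbiased in dimension $d$. Their $(1+\eps)$ bound on the prediction loss uses $O(d\log d+d/\eps)$ points and requires the i.i.d.\ part to be drawn by leverage scores. It does not give a variance bound of the form above.

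The main difficulty is that labels must be reused as the span of the experts grows. For a single space of dimension $d$, near-optimal least squares needs only $O(d)$ evaluations \citep{chenprice,dolbeault}. These constructions are tailored to one space, and \citet{dolbeault} point out that theirs is not hierarchical. Repeating them for each new expert would cost order $K^2$ labels. Leverage sampling can be recycled along nested spaces, at a total cost of order $d\log d$ \citep{arras}. Theorem~\ref{thm:nested} removes this logarithm. To our knowledge it is the first linear bound for spaces revealed one dimension at a time.

We build on several known ideas. The lower barrier is due to \citet{bss}, and its randomized forms to \citet{leesun} and \citet{dolbeault}. Counting samples by a log-determinant appears in \citet{cmp}, where rows arrive and the columns are fixed. We also use the cyclic sample splitting of \citet{avramidis} and a defensive sampling mixture as in \citet{owen}. The new ingredients are a two-threshold rule that changes only $O(1)$ sample points per dimension on average, and an error bound that is local enough for the mixture to cancel it completely.

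Section~\ref{sec:main} presents the procedure, its guarantee and the lower bound. Section~\ref{sec:app} gives applications, and Section~\ref{sec:discuss} discusses limitations. The proofs are in the Appendix.

\section{MOE-powered Inference with Additional Labels}\label{sec:main}

\subsection{The pool and the oracle variance}

\begin{assumption}\label{assump}
The $M=n+N$ pairs $(X_i,Y_i)$ are i.i.d., $n,N\ge1$, and $\EE Y^2<\infty$. The experts $f_1,f_2,\dots$ are fixed real-valued measurable functions, revealed in this order. The response of any unlabelled unit can be obtained on request.
\end{assumption}

Shuffle the $M$ pairs uniformly at random and call the resulting list the \emph{pool} $\calP$. Given $\calP$, the initially labelled units form a uniformly random $n$-subset of $[M]$. Let $\bar Y$ be the mean of all $M$ responses, and put
$$
s_K^2:=\min_{c,\beta}\frac1M\sum_{i=1}^M\big(Y_i-c-F_\beta(X_i)\big)^2,\qquad \sigma_K^2:=\inf_\beta\var\big(Y-F_\beta(X)\big).
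$$
Taking $c=\EE(Y-F_\beta(X))$ shows that $\EE s_K^2\le\sigma_K^2$. For square-integrable $Y$ and $F$, expanding both sides gives
\begin{equation}\label{eq:identity}
\frac{\var(Y-F)}{n}+\frac{\var(F)}{N}=\frac{\var(Y)}{M}+\Big(\frac1n-\frac1M\Big)\var\Big(Y-\frac MNF\Big).
\end{equation}
Hence $\mathcal V_K=\var(Y)/M+(1/n-1/M)\sigma_K^2$. It therefore suffices to estimate $\bar Y$ without bias, given $\calP$, with variance at most $(1/n-1/M)s_K^2$.

\subsection{Estimating the oracle MOE as experts arrive}

We first solve a regression problem on an arbitrary probability space $(\calX,\mu)$. Write $\mu(g)=\int g\,d\mu$ and $\|g\|_\mu^2=\mu(g^2)$. Let $V_1\subset V_2\subset\cdots$ be fixed subspaces of $L^2(\mu)$ with $\dim V_d=d$, where $V_d$ is revealed at stage $d$. Gram--Schmidt gives orthonormal functions $\varphi_1,\varphi_2,\dots$ such that the entries of $\bphi_d=(\varphi_1,\dots,\varphi_d)^\top$ span $V_d$. For parameters $b>0$ and $A\ge128$, define
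$$
\ell_d(x):=\|\bphi_d(x)\|^2\qquad{\rm and}\qquad \lambda_d(x):=b+A\,\ell_d(x),
$$
with $\ell_0=0$. The function $\ell_d$ is the leverage, and $\mu(\ell_d)=d$.

All stages use the same Poisson process $\Pi$ on $\calX\times[0,1]\times(0,\infty)$, with intensity $\mu(dx)\,dt\,du$. A point $(x,t,u)$ has a location $x$, a time $t$ and a height $u$. Stage $d$ sweeps through time and activates the points below a level $\Lambda^d_t(x)$. The points with $u\le b$ are always active. Their locations form an i.i.d.\ sample from $\mu$, which the existing labels will later supply.

\begin{algorithm}[H]
\caption{Nested Least Squares, Stage $d$}\label{algo:nested}
\begin{algorithmic}[1]
\State {\bf Input:} $\bphi_d$, the process $\Pi$, and the previous level $\Lambda^{d-1}$, where $\Lambda^0\equiv b$.
\State As $t$ runs from $0$ to $1$, define jointly
\begin{align*}
\bG^d_t&=\Big(\frac14-\frac t2\Big)\bI_d+\sum_{(x,s,u)\in\Pi:\ s\le t,\ u\le\Lambda^d_s(x)}\frac{\bphi_d(x)\bphi_d(x)^\top}{\lambda_d(x)\vee u},\\
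\kappa^d_t(x)&=\bphi_d(x)^\top(\bG^d_{t-})^{-1}\bphi_d(x),\\
\Lambda^d_t(x)&=\text{the element of }\big[\lambda_d(x)+2\kappa^d_t(x),\ \lambda_d(x)+8\kappa^d_t(x)\big]\text{ nearest to }\Lambda^{d-1}_t(x).
\end{align*}
\State Call $(x,t,u)\in\Pi$ \emph{active} if $u\le\Lambda^d_t(x)$. Request $y(x)$ at the active points where it is not yet known.
\State {\bf Output:} $\hat v_d=\arg\min_{v\in V_d}\sum_{\rm active}\big(y(x)-v(x)\big)^2/\big(\lambda_d(x)\vee u\big)$.
\end{algorithmic}
\end{algorithm}

The lower threshold adds points in directions that the sample covers poorly. The upper threshold deactivates points that are no longer needed, so that their noise does not accumulate. A deactivation can force new activations later in the sweep. The gap between the thresholds ensures that it causes at most half an activation on average.

\begin{theorem}[nested least squares]\label{thm:nested}
The following hold for every $d$.
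\begin{itemize}
\item[(a)] Almost surely, $\bG^d_t$ is positive definite on $[0,1]$ and $\hat v_d$ is unique.
\item[(b)] The expected number of points with $u>b$ that are active in at least one of the stages $1,\dots,d$ is at most $3Ad$.
\item[(c)] Let $y\in L^2(\mu)$ have orthogonal projection $v_d$ onto $V_d$, and let $r=y-v_d$. Then
$$
\EE\|\hat v_d-v_d\|_\mu^2\le256\,\mu\big(r^2\ell_d/\lambda_d\big).
$$
\end{itemize}
\end{theorem}

\begin{remark}
Take $b=1$ and $A=256/\eps$ with $\eps\in(0,1]$. Then $\EE\|y-\hat v_d\|_\mu^2\le(1+\eps)\min_{v\in V_d}\|y-v\|_\mu^2$ for every $d$, and the first $d$ stages together use $O(d/\eps)$ evaluations in expectation.
\end{remark}

\subsection{An estimator with the oracle variance}

From now on $\mu$ is the uniform distribution on $[M]$ and $y(i)=Y_i$. We regard the experts as functions on $[M]$. After $K$ experts the current space is $V_d={\rm span}(1,f_1,\dots,f_K)$, where $d\le K+1$. If $N<5$ we label all units and return $\bar Y$. Otherwise we set
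$$
m=\lceil n/3\rceil+1,\qquad h=\lfloor M/3\rfloor,\qquad p=m/h,\qquad b=m/2,\qquad A=2^{12},
$$
so that $2\le m\le h$, and run Algorithm~\ref{algo:main}. The block index $j\in\{1,2,3\}$ is read cyclically.

\begin{algorithm}[H]
\caption{MOE-powered Estimation with Additional Labels}\label{algo:main}
\begin{algorithmic}[1]
\State Order the pool uniformly at random, subject to the $n$ labelled units coming first. Cut the first $3m$ units into sets $L_1,L_2,L_3$ of size $m$. Use the next $3(h-m)$ units to extend them to blocks $B_1,B_2,B_3$ of size $h$. Let $B_{\rm rest}$ hold the at most two remaining units. Label $L=L_1\cup L_2\cup L_3$ and $B_{\rm rest}$.
\State For each $j$, draw an independent copy of $\Pi$, and let $W_j$ be the set of locations of its points with $u\le b$. Draw a uniform permutation of $[M]$, conditioned to map $W_j$ into $L_j$ if $|W_j|\le m$. Apply it to all locations to obtain $\Pi_j$.
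\State Draw independent uniform variables $U_1,\dots,U_M$ on $[0,1]$.
\For{$K=0,1,2,\dots$}
\State If $d$ has increased, run stage $d$ of Algorithm~\ref{algo:nested} on each $\Pi_j$. Call the outputs $\hat v^{(j)}$.
\State Set $q_i=2A\ell_d(i)/\big(h+2A\ell_d(i)\big)$, and label every unit with $U_i\le q_i$.
\State Set $Z_i=\II\{i\in L\text{ or }U_i\le q_i\}$ and $p_i=p+(1-p)q_i$.
\State {\bf Output:}
$$
\hat\theta_K=\frac1M\bigg[\sum_{i\in B_{\rm rest}}Y_i+\sum_{j=1}^3\sum_{i\in B_j}\Big(\hat v^{(j-1)}(i)+\frac{Z_i}{p_i}\big(Y_i-\hat v^{(j-1)}(i)\big)\Big)\bigg].
$$
\EndFor
\end{algorithmic}
\end{algorithm}

The choice of units never depends on the responses, and $\hat\theta_K$ is linear in them. Thus $\hat\theta_K=\sum_iw_{K,i}Y_i$, with weights that vanish on the units that remain unlabelled. The same labels and weights serve every response variable.

\begin{theorem}[safe expert expansion]\label{thm:main}
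Suppose that Assumption~\ref{assump} holds. There is an absolute constant $C$ such that the following are true for all $n,N\ge1$ and $K\ge0$.
\begin{itemize}
\item[(a)] Given any pool, the expected number of additional labels used to compute all of $\hat\theta_0,\dots,\hat\theta_K$ is at most $C(K+1)$.
\item[(b)] Given any pool,
$$
\EE\big(\hat\theta_K\mid\calP\big)=\bar Y\qquad{\rm and}\qquad \var\big(\hat\theta_K\mid\calP\big)\le\Big(\frac1n-\frac1M\Big)s_K^2 .
$$
\item[(c)] Consequently, $\EE\hat\theta_K=\theta_\ast$ and $\var(\hat\theta_K)\le\mathcal V_K$.
\end{itemize}
\end{theorem}

To see why there is no remainder term, let $r=y-v_d$ be the least squares residual on the pool, and put
\begin{equation}\label{eq:Gamma}
a:=b/\lambda_d\qquad{\rm and}\qquad \Gamma:=\mu\big((1-a)r^2\big).
\end{equation}
If the oracle weights were known, the labels requested in line 6 would reduce $s_K^2$ to $s_K^2-\Gamma$ in the variance bound. Theorem~\ref{thm:nested}(c) bounds the error of the fitted mixture by $\Gamma/16$. Gain and loss are thus the same weighted sum of squared residuals, up to a constant, and the gain prevails wherever the residuals are located.

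\subsection{Optimality of the label cost}

\begin{theorem}[lower bound]\label{thm:lower}
Let $n,N,K\ge1$ and $R>0$. There are $\{0,1\}$-valued experts $f_1,\dots,f_K$ and a finite family of distributions with $|Y|\le1$ that have the following property. If a procedure satisfies $\EE(\hat\theta-\theta_\ast)^2\le R\,\mathcal V_K$ throughout the family, then under some member its expected number of additional labels is at least
$$
K\Big(1-2\sqrt{Rn/M}-RK/M\Big).
$$
The procedure may be biased, may know all experts in advance, and may choose units using the responses it has seen.
\end{theorem}

For $R=1$ and $M\ge64\max(n,K)$, the bound exceeds $K/2$, so Theorem~\ref{thm:main}(a) has optimal order. For $K=1$, it shows that a procedure without additional labels must have $R\ge M/(6n)$. Enlarging the i.i.d.\ sample is therefore no substitute, unless a constant fraction of the pool is labelled.

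\section{Applications}\label{sec:app}

\subsection{Mean value inference}

Let $N\ge5$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal law. Define
$$
\hat s^2:=\frac1{3m}\sum_{j=1}^3\sum_{i\in L_j}\big(Y_i-\hat v^{(j-1)}(i)\big)^2\qquad{\rm and}\qquad \calC_\alpha:=\big[\hat\theta_K\pm z_{\alpha/2}\,\hat s/\sqrt n\big].
$$

\begin{theorem}[mean value inference]\label{thm:ci}
Suppose that Assumption~\ref{assump} holds and $s_K>0$. Let $\rho=\mu(r^4)/s_K^4$ be the kurtosis of the pool residual, and put
$$
\Delta:=\frac{\Gamma}{s_K^2}+\frac\rho n+\frac nM+\frac{n(\bar Y-\theta_\ast)^2}{s_K^2}.
$$
Then, with absolute implied constants,
$$
\PP(\theta_\ast\in\calC_\alpha\mid\calP)=1-\alpha+O(\Delta^{1/3})\qquad{\rm and}\qquad \EE\big[(\hat s/s_K-1)^2\mid\calP\big]=O(\Delta).
$$
Moreover, $\Gamma/s_K^2=O\big(\sqrt{\rho(K+1)/n}\big)$.
\end{theorem}

\begin{remark}
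Suppose that $\rho$ and $\var(Y)/s_K^2$ are bounded in probability. Then the coverage tends to $1-\alpha$ whenever $K=o(n)$ and $n=o(N)$, with no further condition on the experts. The width is governed by $s_K^2$, whose mean is at most the oracle value $\sigma_K^2$.
\end{remark}

\subsection{Estimating equations}

Any function of the covariate can be given to Algorithm~\ref{algo:main} as an expert. Let $\bff$ be the vector of functions supplied so far, and let $w_i$ be the current weights. Take a square-integrable estimating function $\bg(X,Y)\in\RR^J$ and a known square-integrable offset $\bo(X)\in\RR^J$, and define
$$
\hat\bg:=\sum_{i=1}^Mw_i\Big(\bg(X_i,Y_i)-\frac MN\bo(X_i)\Big)+\frac1N\sum_{i=1}^M\bo(X_i).
$$

\begin{corollary}[estimating equations]\label{cor}
Under Assumption~\ref{assump}, $\EE\hat\bg=\EE\bg(X,Y)$. For every matrix $\bB$ with $\EE\|\bB\bff(X)\|^2<\infty$,
$$
\cov(\hat\bg)\preceq\frac{\cov(\bg-\bo-\bB\bff)}{n}+\frac{\cov(\bo+\bB\bff)}{N}.
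$$
\end{corollary}

In linear and logistic regression with $x\in\RR^J$, the estimating function is $\bg_\theta(x,y)=x\big(y-S(x^\top\theta)\big)$, where $S$ is the identity or the sigmoid. When expert $k$ arrives, supply the $J$ coordinates of $xf_k(x)$, and take $\bo(x)=\bg_\theta(x,0)$. A suitable $\bB$ then gives $\bo+\bB\bff=\bg_\theta(x,F_\beta(x))$. So $O(J)$ labels per expert suffice to dominate the MOE-powered estimating function for every $\theta$ and every fixed $\beta$. The domination holds in the Loewner order, whereas the oracle of \citet{gu} minimizes a trace.

For quantiles on a grid of $J$ thresholds $\theta$, supply the indicators $\II\{f_k(x)\le\theta\}$. The estimated distribution function is unbiased. At each grid point its variance is at most that of PPI with any single expert, and no smoothing is needed.

\subsection{Covariate-dependent weights}

\citet{gu} leave open the case of weights that depend on $x$, where they anticipate additional bias. Let $\psi_1,\dots,\psi_J$ be fixed gating features, and supply the products $\psi_lf_k$. Theorem~\ref{thm:main} then gives an unbiased estimator whose variance is at most that of PPI with any mixture
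$$
F(x)=\sum_{k=1}^K\beta_k(x)f_k(x),\qquad \beta_k\in{\rm span}(\psi_1,\dots,\psi_J),
$$
using $O(JK)$ additional labels in expectation. Both the experts and the gating features may be added over time.

\section{Discussions}\label{sec:discuss}

The oracle MOE is an attainable finite-sample benchmark once a constant number of labels per expert can be requested. Our results determine the order of this cost and leave its constant open. The proof gives $C=7\times10^4$, which we have not optimized, while the lower bound is about one. Practical use would need much smaller tuning constants than those analysed here.

The label bound is cumulative and holds in expectation, and the weights $w_{K,i}$ can be negative. As in ordinary PPI, the experts must not have been trained on the labelled units. Finally, the guarantee covers linear spaces of control functions. Softmax gates, and indicators of a mixture of experts, are covered only to the extent that such a space approximates them.

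\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:nested}}

We use the filtration generated by the points of $\Pi$ up to time $t$. The processes $\kappa^d_t$ and $\Lambda^d_t$ are adapted and left-continuous, hence predictable. For every nonnegative predictable $g$, the compensation formula \citep[Theorem II.1.8]{jacod} states that
\begin{equation}\label{eq:comp}
\EE\sum_{(x,t,u)\in\Pi}g(x,t,u)=\EE\int_0^1\!\int_{\calX}\int_0^\infty g(x,t,u)\,du\,\mu(dx)\,dt .
\end{equation}
We also use the following inequality. If $\lambda>0$, $\kappa\ge0$ and $\lambda+2\kappa\le\Lambda\le\lambda+8\kappa$, then
\begin{equation}\label{eq:mass}
1\le\int_0^\Lambda\frac{du}{(\lambda\vee u)+\kappa}\le8 .
\end{equation}
The upper bound is immediate. For the lower bound put $\zeta=\kappa/(\lambda+\kappa)\in[0,1]$. At $\Lambda=\lambda+2\kappa$ the integral equals $1-\zeta+\log(1+2\zeta)$, and $\log(1+2\zeta)\ge\zeta\log3\ge\zeta$ by concavity.

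\medskip
\noindent{\it Step 1: the matrix stays positive definite.}
Assume that stage $d-1$ is well defined, and drop the index $d$. For $T>4d$, stop the sweep when $\tr\,\bG_t^{-1}$ first reaches $T$. This trace starts at $4d$ and only jumps downwards. Up to the stopping time we therefore have $\Lambda_t\le\lambda+8T\ell$. The right side is $\mu$-integrable, so only finitely many points matter and the stopped sweep is well defined.

Fix $z\in\RR^d$. Between active points, $z^\top\bG_t^{-1}z$ grows at rate $\frac12z^\top\bG_t^{-2}z$. At an active point, by the Sherman--Morrison formula, it drops by
$$
\frac{\big(z^\top\bG_{t-}^{-1}\bphi(x)\big)^2}{(\lambda(x)\vee u)+\kappa_t(x)} .
$$
By \eqref{eq:mass} and orthonormality, the integral of this drop over $x$ and $u\le\Lambda_t(x)$ is at least $z^\top\bG_{t-}^{-2}z$. By \eqref{eq:comp}, the stopped process thus has expectation at most its initial value $4\|z\|^2$.

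Summing over the coordinate vectors $z$, Markov's inequality shows that the trace reaches $T$ with probability at most $4d/T$. Letting $T\to\infty$, we find that $\bG_t\succ0$ on $[0,1]$ almost surely. In particular,
\begin{equation}\label{eq:frame}
\bS:=\sum_{\rm active}\frac{\bphi(x)\bphi(x)^\top}{\lambda(x)\vee u}=\bG_1+\frac14\bI\succ\frac14\bI,
\end{equation}
which proves (a). Fatou's lemma with $z=\bphi_d(x)$ also gives, for every $t$ and $x$,
\begin{equation}\label{eq:kappa}
\EE\kappa^d_t(x)\le4\ell_d(x)\qquad{\rm and}\qquad \EE\Lambda^d_t(x)\le\lambda_d(x)+32\,\ell_d(x).
\end{equation}

\medskip
\noindent{\it Step 2: the error bound.}
The coefficient vector of $\hat v_d-v_d$ is $\bS^{-1}(\xi_1+\xi_2)$, where
$$
\xi_1=\sum_{u\le\lambda(x)}\frac{\bphi(x)r(x)}{\lambda(x)}\qquad{\rm and}\qquad \xi_2=\sum_{\lambda(x)<u\le\Lambda_t(x)}\frac{\bphi(x)r(x)}{u}.
$$
The first sum runs over a deterministic region and has mean $\mu(\bphi r)=0$. The variance formula for Poisson sums gives $\EE\|\xi_1\|^2=\mu(r^2\ell/\lambda)$. By \eqref{eq:frame}, $\EE\|\bS^{-1}\xi_1\|^2\le16\,\mu(r^2\ell/\lambda)$.

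Let $\Sigma=\sum_{\lambda(x)<u\le\Lambda_t(x)}r(x)^2/u$. By Cauchy--Schwarz, $(z^\top\xi_2)^2\le\Sigma\cdot z^\top\bS z$ for all $z$. Hence $\xi_2^\top\bS^{-1}\xi_2\le\Sigma$, and $\|\bS^{-1}\xi_2\|^2\le4\Sigma$. Since $1/u\le1/\lambda(x)$ in this sum, \eqref{eq:comp} and \eqref{eq:kappa} give $\EE\Sigma\le32\,\mu(r^2\ell/\lambda)$. Minkowski's inequality and $(4+\sqrt{128})^2<256$ now prove (c).

\medskip
\noindent{\it Step 3: comparing consecutive stages.}
Define the expected numbers of activations and deactivations at stage $d$ by
$$
D_d^+=\EE\int_0^1\mu\big((\Lambda^d_t-\Lambda^{d-1}_t)_+\big)dt\qquad{\rm and}\qquad D_d^-=\EE\int_0^1\mu\big((\Lambda^{d-1}_t-\Lambda^d_t)_+\big)dt .
$$
Both are finite by \eqref{eq:kappa}. Consider the $(d-1)\times(d-1)$ matrix that uses the points of both stages with the earlier weights:
$$
\bH_t=\Big(\frac14-\frac t2\Big)\bI_{d-1}+\sum_{s\le t,\ u\le\Lambda^{d-1}_s(x)\vee\Lambda^d_s(x)}\frac{\bphi_{d-1}(x)\bphi_{d-1}(x)^\top}{\lambda_{d-1}(x)\vee u}.
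$$
Put $\chi_t(x)=\bphi_{d-1}(x)^\top\bH_{t-}^{-1}\bphi_{d-1}(x)$. For $d=1$ we use the conventions $\det\bH_t=1$ and $\chi_t=\kappa^0_t=0$.

The matrix $\bH_t$ dominates $\bG^{d-1}_t$. Because $\lambda_{d-1}\le\lambda_d$, it also dominates the leading $(d-1)\times(d-1)$ block of $\bG^d_t$. The formula $\bphi^\top\bG^{-1}\bphi=\sup_z\{2z^\top\bphi-z^\top\bG z\}$ therefore gives
\begin{equation}\label{eq:chi}
\chi_t\le\kappa^{d-1}_t\qquad{\rm and}\qquad\chi_t\le\kappa^d_t .
\end{equation}
Let $\Omega_d=\EE\int_0^1\mu(\kappa^d_t-\chi_t)\,dt$, which lies in $[0,4d]$.

Wherever $\Lambda^d_t>\Lambda^{d-1}_t$, the level sits at its lower threshold, so $\Lambda^d_t=\lambda_d+2\kappa^d_t$. Also $\Lambda^{d-1}_t\ge\lambda_{d-1}+2\chi_t$ by \eqref{eq:chi}. Since $\lambda_d-\lambda_{d-1}=A\varphi_d^2$, we obtain
\begin{equation}\label{eq:up}
D_d^+\le A+2\Omega_d .
\end{equation}

\medskip
\noindent{\it Step 4: upper bound for $\Omega_d$.}
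Let $\Theta_t=\log\det\bG^d_t-\log\det\bH_t$, so that $\Theta_0=-\log4$. The determinant of $\bG^d_1$ is at most that of its leading block times its last diagonal entry. Hence
$$
\Theta_1\le\log(\bG^d_1)_{dd}\le(\bG^d_1)_{dd}-1 .
$$
By \eqref{eq:comp}, \eqref{eq:kappa} and $A\ge128$,
\begin{equation}\label{eq:end}
\EE(\bG^d_1)_{dd}\le-\frac14+\mu\Big(\varphi_d^2\,\frac{\lambda_d+32\ell_d}{\lambda_d}\Big)\le\frac34+\frac{32}{A}\le1 .
\end{equation}

We next bound the increments of $\Theta$ from below. Between points,
$$
\frac{d\Theta_t}{dt}=-\frac12\Big(\tr(\bG^d_t)^{-1}-\tr\,\bH_t^{-1}\Big)=-\frac12\,\mu(\kappa^d_t-\chi_t),
$$
which contributes $-\Omega_d/2$ in expectation. There are two kinds of jumps. In describing them we write $\kappa=\kappa^d_t(x)$, $\chi=\chi_t(x)$, $c=\lambda_d(x)\vee u$ and $c'=\lambda_{d-1}(x)\vee u$.

At a point with $u\le\Lambda^d_t(x)$, the jump is
\begin{align*}
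\log\Big(1+\frac\kappa c\Big)-\log\Big(1+\frac\chi{c'}\Big)
&=\log\frac{c+\kappa}{c+\chi}-\Big[\log\Big(1+\frac\chi{c'}\Big)-\log\Big(1+\frac\chi c\Big)\Big]\\
&\ge\frac{\kappa-\chi}{c+\kappa}-\chi\Big(\frac1{c'}-\frac1c\Big).
\end{align*}
By \eqref{eq:comp} and \eqref{eq:mass}, the sum of the first terms has expectation between $\Omega_d$ and $8\Omega_d$. For the second terms, note that
$$
\int_0^\infty\Big(\frac1{c'}-\frac1c\Big)du=\log\frac{\lambda_d(x)}{\lambda_{d-1}(x)}\le\frac{A\varphi_d(x)^2}{\lambda_{d-1}(x)} .
$$
Since $\EE\chi\le4\ell_{d-1}(x)$ by \eqref{eq:kappa} and \eqref{eq:chi}, their sum has expectation at most $4\mu(A\ell_{d-1}\varphi_d^2/\lambda_{d-1})\le4$.

At a point with $\Lambda^d_t(x)<u\le\Lambda^{d-1}_t(x)$, only $\bH$ changes. Here the level has fallen, so it sits at its upper threshold, and $u>8\kappa\ge8\chi$. The jump is $-\log(1+\chi/c')\ge-1/8$. The expected number of such points is $D_d^-$.

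All these bounding terms are integrable. Adding them and using \eqref{eq:end},
$$
\log4\ \ge\ \Omega_d-\frac{\Omega_d}2-4-\frac{D_d^-}8,\qquad\text{so that}\qquad \Omega_d\le11+\frac{D_d^-}4 .
$$

\medskip
\noindent{\it Step 5: summing over stages.}
By \eqref{eq:up} and Step 4, $D_d^+\le A+22+D_d^-/2$. Since $\Lambda^d\ge b=\Lambda^0$, telescoping gives $\sum_{j\le d}D_j^-\le\sum_{j\le d}D_j^+$. Therefore
$$
\sum_{j\le d}D_j^+\le2(A+22)d\le3Ad .
$$
A point with $u>b$ that is active in one of the first $d$ stages satisfies $\Lambda^{j-1}_t(x)<u\le\Lambda^j_t(x)$ for some $j\le d$. By \eqref{eq:comp}, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The case $N<5$ is immediate. Let $N\ge5$ and condition on $\calP$ throughout Steps 1--4. The ordering in line 1 of Algorithm~\ref{algo:main} is then a uniform permutation. Hence each $B_j$ is a uniform $h$-subset and each $L_j$ is a uniform $m$-subset of $[M]$. Given the blocks, the $L_j$ are independent uniform $m$-subsets of the $B_j$. Note that $M\le3h+2\le4h$.

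\medskip
\noindent{\it Step 1: the number of labels.}
Condition on the copy of $\Pi$ drawn for index $j$ in line 2. Since $L_j$ is uniform, the permutation applied to this copy is uniform by symmetry. It is therefore independent of the copy. Thus $\Pi_j$ is again a Poisson process with the same intensity, and Theorem~\ref{thm:nested} applies to it.

Line 1 requests at most $7$ labels. The points of $\Pi_j$ with $u\le b$ lie in $L_j$ unless their number $\nu\sim{\rm Poisson}(b)$ exceeds $m=2b$. By Chebyshev's inequality, their expected cost is at most
$$
\EE\big[\nu\,\II\{\nu>m\}\big]=b\,\PP(\nu\ge2b)\le1 .
$$
The other points of $\Pi_j$ cost at most $3Ad$ in expectation. The probabilities $q_i$ increase with $d$, so line 6 costs at most $\sum_iq_i\le2AdM/h\le8Ad$ in total. The sum is at most $10+17Ad\le7\times10^4\,(K+1)$, which proves (a).

\medskip
\noindent{\it Step 2: unbiasedness and orthogonality.}
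Put $\delta_j=\hat v^{(j-1)}-v_d$ and $e_j=r-\delta_j$. Since $A\ell_d/\lambda_d=1-a$, Theorem~\ref{thm:nested}(c) gives
\begin{equation}\label{eq:delta}
\EE\|\delta_j\|_\mu^2\le\frac{256}A\,\Gamma=\frac\Gamma{16}.
\end{equation}
By the definition of $\hat\theta_K$,
$$
\hat\theta_K-\bar Y=\frac1M\sum_{j=1}^3E_j,\qquad{\rm where}\qquad E_j=\sum_{i\in B_j}\Big(\frac{Z_i}{p_i}-1\Big)e_j(i).
$$
Given the blocks, the three collections $\omega_j=\big(L_j,\Pi_j,(U_i)_{i\in B_j}\big)$ are independent. The function $e_j$ is determined by $\omega_{j-1}$. For $i\in B_j$, the indicator $Z_i$ is determined by $\omega_j$ and has mean $p_i$.

It follows that $E_j$ has mean zero given the blocks, $\omega_{j-1}$ and $\omega_{j-2}$. These variables determine $E_{j-1}$, so $\EE E_j=0$ and $\EE E_jE_{j-1}=0$. Any two of the three indices are cyclically adjacent. Hence $\hat\theta_K$ is unbiased for $\bar Y$, with variance $M^{-2}\sum_j\EE E_j^2$.

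\medskip
\noindent{\it Step 3: the variance within a block.}
Let $I_i=\II\{i\in L\}$, $Q_i=\II\{U_i\le q_i\}$ and $a_i=a(i)$. The definitions give $a_i=p(1-q_i)/p_i$ and $1-a_i=q_i/p_i$. Since $Z_i=I_i+(1-I_i)Q_i$,
\begin{equation}\label{eq:split}
\frac{Z_i}{p_i}-1=\frac{(1-I_i)(Q_i-q_i)}{p_i}+a_i\Big(\frac{I_i}p-1\Big).
\end{equation}
The first term has mean zero given $L$, so the two terms yield uncorrelated sums. Put
$$
\tau=\frac{h(h-m)}{m(h-1)}\ \ge\ \frac{1-p}p .
$$
Fix the blocks and numbers $z_i$. Independence of the $Q_i$ gives the first bound below, and the variance formula for sampling without replacement gives the second:
\begin{align}
\var\Big(\sum_{i\in B_j}\frac{(1-I_i)(Q_i-q_i)}{p_i}z_i\Big)&\le\tau\sum_{i\in B_j}a_i(1-a_i)z_i^2,\label{eq:v1}\\
\var\Big(\sum_{i\in B_j}\frac{I_i}pz_i\Big)&\le\tau\sum_{i\in B_j}z_i^2 .\label{eq:v2}
\end{align}
Let $\mu_j$ be the uniform distribution on $B_j$. Condition also on $\omega_{j-1}$, and apply \eqref{eq:v1} with $z=e_j$ and \eqref{eq:v2} with $z=ae_j$. This gives
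\begin{equation}\label{eq:block}
\EE E_j^2\le\tau h\,\EE\mu_j(ae_j^2).
\end{equation}
Since $3h\le M$ and $3(m-1)\ge n$, we also have
\begin{equation}\label{eq:fpc}
\frac{3\tau h}{M^2}\le\frac{h-m}{3m(h-1)}\le\frac{h-m+1}{3(m-1)h}=\frac1{3(m-1)}-\frac1{3h}\le\frac1n-\frac1M .
\end{equation}

\medskip
\noindent{\it Step 4: the estimation error is cancelled.}
To prove (b), it remains to show that $\EE\mu_j(ae_j^2)\le s_K^2$. We expand $e_j^2=r^2-2r\delta_j+\delta_j^2$. Uniformity of $B_j$ and \eqref{eq:delta} give
\begin{equation}\label{eq:squares}
\EE\mu_j(ar^2)=s_K^2-\Gamma\qquad{\rm and}\qquad \EE\mu_j(\delta_j^2)\le\frac Mh\,\EE\|\delta_j\|_\mu^2\le\frac\Gamma4 .
\end{equation}
For the cross term, $\delta_j\in V_d$ implies $|\mu_j(ar\delta_j)|\le\|\mu_j(ar\bphi_d)\|\,\|\delta_j\|_\mu$. Since $B_j$ is a uniform $h$-subset,
$$
\EE\|\mu_j(ar\bphi_d)\|^2\le\|\mu(ar\bphi_d)\|^2+\frac{\mu(a^2r^2\ell_d)}h .
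$$
As $\mu(r\bphi_d)=0$, the first term equals $\|\mu((1-a)r\bphi_d)\|^2$. By Bessel's inequality it is at most $\mu((1-a)^2r^2)\le\Gamma$. The second term is at most $\Gamma/(2A)$, because $a\ell_d/h\le a\ell_d/m=(1-a)/(2A)$. Cauchy--Schwarz and \eqref{eq:delta} then give $\EE|\mu_j(ar\delta_j)|\le\sqrt{2\Gamma\cdot\Gamma/16}$. Combining this with \eqref{eq:squares} and $a\le1$,
$$
\EE\mu_j(ae_j^2)\le s_K^2-\Gamma+\frac\Gamma{\sqrt2}+\frac\Gamma4\le s_K^2 .
$$
Together with \eqref{eq:block} and \eqref{eq:fpc}, this proves (b).

\medskip
\noindent{\it Step 5: averaging over the pool.}
By (b), $\EE\hat\theta_K=\EE\bar Y=\theta_\ast$. The law of total variance and \eqref{eq:identity} give
$$
\var(\hat\theta_K)\le\frac{\var(Y)}M+\Big(\frac1n-\frac1M\Big)\EE s_K^2\le\mathcal V_K,
$$
which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\eta=\min\{1/K,\sqrt{R/(nM)}\}$. Let $X$ take each of the values $1,\dots,K$ with probability $\eta$, and the value $0$ otherwise. Put $f_k(x)=\II\{x=k\}$. For $\eps\in\{-1,1\}^K$, let $Y=\sum_k\eps_kf_k(X)$. Then $\theta_\ast=\eta\sum_k\eps_k$ and $\sigma_K=0$, so $\mathcal V_K\le K\eta/M$.

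Draw $\eps$ uniformly. Let $T$ be the number of additional labels, and let $H$ be the number of values $k\in[K]$ for which no unit with $X=k$ is ever labelled. The covariates are independent of $\eps$, and each label reveals at most one sign. Given everything the procedure has seen, the $H$ unrevealed signs are thus still independent and uniform. Hence
$$
\eta^2\,\EE H\le\EE(\hat\theta-\theta_\ast)^2\le RK\eta/M .
$$
The initial sample reveals at most $nK\eta$ signs in expectation, so $\EE H\ge K-nK\eta-\EE T$. Therefore
$$
\EE T\ge K\Big(1-n\eta-\frac R{\eta M}\Big)\ge K\Big(1-2\sqrt{Rn/M}-RK/M\Big).
$$
The same bound then holds for some fixed $\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Condition on $\calP$ and write $s=s_K$. Since $\mu(1-a)\le Ad/b\le6Ad/n$, Cauchy--Schwarz gives $\Gamma/s^2\le\sqrt{6A\rho d/n}$. This is the last claim.

\medskip
\noindent{\it Step 1: the variance estimate.}
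Let $s_L^2$ be the average of $r^2$ over $L$. By the triangle inequality and \eqref{eq:squares}, $\EE(\hat s-s_L)^2\le\frac13\sum_j\EE\mu_j(\delta_j^2)\le\Gamma/4$. Here we used that $L_j$ is independent of $\delta_j$ given the blocks. Also
$$
\EE(s_L-s)^2\le\frac{\var(s_L^2)}{s^2}\le\frac{\rho s^2}{3m}.
$$
Hence $\EE(\hat s/s-1)^2=O(\Delta)$.

\medskip
\noindent{\it Step 2: normal approximation.}
For the coverage claim we may assume that $\Delta$ is below a small absolute constant. Since $\rho\ge1$, we then have $3m\le M/2$. By \eqref{eq:split},
$$
E_j-\sum_{i\in B_j}\Big(\frac{I_i}p-1\Big)r(i)=\sum_{i\in B_j}\Big[\frac{(1-I_i)(Q_i-q_i)}{p_i}-(1-a_i)\Big(\frac{I_i}p-1\Big)\Big]r(i)-\sum_{i\in B_j}\Big(\frac{Z_i}{p_i}-1\Big)\delta_j(i).
$$
By \eqref{eq:v1}, \eqref{eq:v2} and \eqref{eq:squares}, the two sums on the right have second moments at most $\tau h\Gamma$ and $\tau h\Gamma/4$. Let $\bar r_L$ be the average of $r$ over $L$. Using $\mu(r)=0$ and \eqref{eq:fpc}, we obtain
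$$
\hat\theta_K-\bar Y=\frac{3h}M\,\bar r_L+\frac1M\sum_{i\in B_{\rm rest}}r(i)+\mathcal R,\qquad \EE\mathcal R^2=O(\Gamma/n).
$$
The middle term has second moment at most $4s^2/M^2$.

Put $W=\sqrt{3m}\,\bar r_L/\big(s\sqrt{1-3m/M}\big)$. Since $3h/M=1+O(1/M)$ and $3m=n+O(1)$, the last display implies
$$
\EE\Big(\frac{\sqrt n(\hat\theta_K-\theta_\ast)}s-W\Big)^2=O(\Delta).
$$
The set $L$ is a uniform $3m$-subset of the pool. The Berry--Esseen theorem for sampling without replacement \citep{hoglund} bounds the Kolmogorov distance between $W$ and the standard normal law by an absolute constant times
$$
\frac{\mu(|r|^3)}{s^3\sqrt{3m(1-3m/M)}}=O\big(\sqrt{\rho/n}\big).
$$
By Chebyshev's inequality, outside an event of probability $O(\Delta^{1/3})$, both $|\sqrt n(\hat\theta_K-\theta_\ast)/s-W|$ and $|\hat s/s-1|$ are at most $\Delta^{1/3}$. The coverage claim follows, uniformly in $\alpha$, because $(1+z)e^{-z^2/2}$ is bounded for $z\ge0$. \qed

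\subsection{Proof of Corollary~\ref{cor}}

Fix $z\in\RR^J$ and apply Theorem~\ref{thm:main}(b) to the response $z^\top\big(\bg-\frac MN\bo\big)$. Given $\calP$, the mean of $z^\top\hat\bg$ is the pool average of $z^\top\bg$, so $\hat\bg$ is unbiased. The function $\frac MNz^\top\bB\bff$ lies in the span of the experts. As in Step 5 of the proof of Theorem~\ref{thm:main}, it follows that
$$
\var(z^\top\hat\bg)\le\frac{\var(z^\top\bg)}M+\Big(\frac1n-\frac1M\Big)\var\Big(z^\top\bg-\frac MNz^\top(\bo+\bB\bff)\Big).
$$
Identity \eqref{eq:identity} turns the right side into the claimed bound. \qed

\end{document}
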